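# How many logarithms? Exact expansions for regularized unbalanced optimal transport in the discrete case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We expand the optimal plans and potentials of entropic unbalanced optimal transport between finitely supported measures up to $o(\varepsilon)$, without any non-degeneracy assumption. The expansions may contain $\varepsilon\log\frac1\varepsilon$, $\varepsilon\log\log\frac1\varepsilon$, $\varepsilon\log\log\log\frac1\varepsilon$, and so on. We determine how long this list can be for measures with $N$ and $M$ atoms. For general smooth penalizations of the marginals, its maximal length is $N+M$. For the Kullback–Leibler divergence and $N,M\ge2$, it is the number of binary digits of $\min(N,M)$, and this is attained for the quadratic cost in the plane.

**Keywords.** Unbalanced optimal transport, entropic regularization, strict complementarity, iterated logarithms, Lambert function.

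## Notations

- $\mathcal X$ and $\mathcal Y$ are finite sets with $N$ and $M$ elements, $\mathcal Z=\mathcal X\sqcup\mathcal Y$ and $n=\min(N,M)$.
- An *edge* is a pair $e=(x,y)\in\mathcal X\times\mathcal Y$, and $a_e=\mathbf 1_x+\mathbf 1_y\in\mathbb R^{\mathcal Z}$.
- $A\gamma=\sum_e\gamma_ea_e$ is the pair of marginals of $\gamma\in\mathbb R^{\mathcal X\times\mathcal Y}$, so that $(A^*\xi)_e=\langle a_e,\xi\rangle$.
- $\sigma\in\mathbb R^{\mathcal Z}$ equals $1$ on $\mathcal X$ and $-1$ on $\mathcal Y$.
- $\preceq$ and $\prec$ are componentwise inequalities, $\|u\|_H^2=\langle Hu,u\rangle$, and $\perp$ refers to the Euclidean product.
- $\ell_0=1/\varepsilon$ and $\ell_k=\log\ell_{k-1}$ for $k\ge1$. All limits are taken as $\varepsilon\to0^+$ with the data fixed.

## 1 Introduction

Let $c\in\mathbb R_+^{\mathcal X\times\mathcal Y}$ be a cost, and let $F$ be a convex function penalizing the deviation of the marginals from a given pair of measures $q=(\mu,\nu)$. The discrete unbalanced optimal transport problem [Chi+18, KMV16, LMS18], with an entropic regularization of strength $\varepsilon\ge0$, reads

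$$
\boxed{\ \operatorname{val}(\varepsilon)=\min_{\gamma\succeq0}\ \langle c,\gamma\rangle+F(A\gamma)+\varepsilon\operatorname{Ent}(\gamma)\ }\tag{UOT$_\varepsilon$}
$$

where $\operatorname{Ent}(\gamma)=\sum_e\gamma_e(\log\gamma_e-1)$. We write $\gamma(\varepsilon)$ and $\xi(\varepsilon)$ for the primal and dual solutions, and $\bar\gamma$ and $\bar\xi$ for their limits.

Balanced transport is a linear program, and its trajectories were described by Cominetti and San Martín [CS94]; see also [Wee18]. Up to exponentially small terms, the plan is constant and the potentials are affine in $\varepsilon$. For measures with densities we refer to [CPT23, CGN26]. Nenna, Pegon and Tocquec [NPT25] carried the approach of [CS94] over to the discrete unbalanced problem. They state the rates $O(\sqrt\varepsilon)$ for the plan and $O(\varepsilon)$ for the potentials, and their central object is

$$d(\varepsilon)=\frac{\xi(\varepsilon)-\bar\xi}{\varepsilon}.$$

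Their proof that $d(\varepsilon)$ is bounded [NPT25, Proposition 4.2] uses that $\bar\gamma$ charges every saturated dual constraint. This strict complementarity does not follow from their hypotheses. It fails for unit masses on $\{1,3\}$ and $\{0,2\}$ with the quadratic cost and the Kullback–Leibler divergence, and there $d(\varepsilon)$ is unbounded (Example 5.4). We therefore ask:

*Which divergent terms must be subtracted from $d(\varepsilon)$ to make it converge, and how many of them can there be?*

The following two theorems answer this question.

**Theorem A** (Simplified statement of Theorems 3.3 and 3.6). *Under the hypotheses of Section 2.1, there are an integer $K\ge0$, linearly independent vectors $u_1,\dots,u_K$ and a vector $\bar r$ such that*

$$\xi(\varepsilon)=\bar\xi+\varepsilon\sum_{k=1}^K(\ell_k-\ell_{k+1})\,u_k+\varepsilon\bar r+o(\varepsilon).$$

*The plan has an expansion of the same form, with the same $K$. The vectors $u_k$ are obtained by solving $K$ quadratic programs.*

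We call $K$ the *depth* of the problem. It vanishes exactly under strict complementarity. If $K\ge1$, each of the $K+1$ logarithms $\ell_1,\dots,\ell_{K+1}$ has a nonzero coefficient.

**Theorem B** (Simplified statement of Theorem 4.3). *Under the same hypotheses, the largest possible depth for measures with $N$ and $M$ atoms is as follows.*

| Penalization $F$ | Maximal depth |
|---|---|
| general | $N+M-1$ |
| Csiszár divergence | $\lfloor\log_2\min(N,M)\rfloor+1$ |
| Kullback–Leibler divergence | $\lfloor\log_2\min(N,M)\rfloor$ |

*The last two values are attained for the squared Euclidean distance in $\mathbb R^2$.*

For a divergence, each additional logarithm thus requires doubling the number of atoms. For a kernel penalization, one more atom suffices. Every depth also occurs on a regular one-dimensional grid (Proposition 5.5).

**Related work.** Iterated logarithms are known to appear in linear classification. For gradient descent on degenerate separable data, Soudry, Hoffer, Nacson, Gunasekar and Srebro [Sou+18, Appendix C] expand the iterates in iterated logarithms of time, up to a bounded remainder, by means of nested maximum-margin problems. Definition 2.2 adapts their recursion, and its initial step is analogous to the decomposition of the data in [JT18]. Our dual problem is locally a ridge-regularized exponential loss. For such regularization paths, the limiting direction is identified in [RZH04], a $\log\log$ bound on the residual for generic data is given in [Evr+23], and a comparison with gradient descent is made in [Wu+25]. Admissible edges that no limit plan charges also govern the convergence of Sinkhorn's algorithm [Wan26].

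To our knowledge, neither the expansion with a convergent remainder for all data nor the sharp count of its terms was known. The proof of Theorem A rescales the optimality condition so that its limit is a nondegenerate triangular system. The proof of Theorem B rests on a doubling property of matchings.

**Outline of the paper.** Section 2 fixes the setting and defines the depth. Section 3 expands the dual and primal trajectories. Section 4 bounds the depth, and Section 5 constructs examples attaining the bounds.

## 2 The depth of a discrete unbalanced problem

### 2.1 The setting

Throughout, $F:\mathbb R^{\mathcal Z}\to\mathbb R\cup\{+\infty\}$ satisfies the five hypotheses of [NPT25] and one more, (H$_5$).

- (H$_0$) $F$ is proper, convex and lower semicontinuous.
- (H$_1$) $F$ is finite at all nonnegative vectors close enough to $0$.
- (H$_2$) $F$ has superlinear growth.
- (H$_3$) The Legendre transform $F^*$ is strongly convex at each point.
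- (H$_4$) $F^*$ is of class $\mathcal C^2$.
- (H$_5$) $D^2F^*$ is locally Hölder continuous, with some exponent $\alpha>0$.

By (H$_2$), $F^*$ is finite everywhere. By (H$_3$) and (H$_4$), its Hessian is positive definite.

For $q\succ0$, a *Csiszár divergence* is $F(p)=\sum_zq_z\phi(p_z/q_z)$. Then $F^*(\xi)=\sum_zq_z\phi^*(\xi_z)$, so $D^2F^*$ is diagonal. The two entropy functions considered in [NPT25, Section 5] satisfy all the hypotheses:

- *Kullback–Leibler*: $\phi(t)=t(\log t-1)$ on $\mathbb R_+$, with $\phi^*(s)=\exp s$;
- *quadratic*: $\phi(t)=\frac12(t-1)^2$ on $\mathbb R$, with $\phi^*(s)=s+\frac12s^2$.

The unregularized dual problem is $\min\{F^*(-\xi):A^*\xi\preceq c\}$. For $\varepsilon>0$, the dual problem is to minimize

$$\mathscr K_\varepsilon(\xi)=F^*(-\xi)+\varepsilon\sum_e\exp\Big(\frac{\langle a_e,\xi\rangle-c_e}{\varepsilon}\Big).$$

We recall the standard duality facts that we need.

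**Lemma 2.1.**

(i) *The unregularized dual problem has a unique solution $\bar\xi$. It is the only feasible $\xi$ for which $DF^*(-\xi)$ is a nonnegative combination of the $a_e$ with $\langle a_e,\xi\rangle=c_e$.*

(ii) *Set*
$$\kappa=c-A^*\bar\xi,\qquad I_0=\{e:\kappa_e=0\},\qquad b_0=DF^*(-\bar\xi).$$
*The solutions of* (UOT$_0$) *are the $\gamma\succeq0$ supported in $I_0$ with $A\gamma=b_0$, and $\operatorname{val}(0)=-F^*(-\bar\xi)$.*

(iii) *$\mathscr K_\varepsilon$ has at most one critical point. If $\xi(\varepsilon)$ is one, then $\gamma(\varepsilon)=\exp((A^*\xi(\varepsilon)-c)/\varepsilon)$ is the unique solution of* (UOT$_\varepsilon$)*, and $\operatorname{val}(\varepsilon)=-\mathscr K_\varepsilon(\xi(\varepsilon))$.*

*Proof.* For small $t>0$, the number $F(t\mathbf 1_z)$ is finite and $F^*(-\xi)\ge-t\xi_z-F(t\mathbf 1_z)$. All coordinates of $\xi$ are therefore bounded below on a sublevel set, and the constraints then bound them above. This gives existence. Strict convexity gives uniqueness, and the characterization in (i) is the Karush–Kuhn–Tucker (KKT) condition.

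For $\gamma\succeq0$, we have

$$\langle c,\gamma\rangle+F(A\gamma)+F^*(-\bar\xi)=\langle\kappa,\gamma\rangle+\big[F(A\gamma)+F^*(-\bar\xi)+\langle\bar\xi,A\gamma\rangle\big].$$

Both terms on the right are nonnegative. They vanish exactly for the plans described in (ii), and such plans exist by (i).

Finally, $\mathscr K_\varepsilon$ is strictly convex. At a critical point $\xi$, the plan $\gamma$ of (iii) satisfies $-\xi\in\partial F(A\gamma)$ and $c+\varepsilon\log\gamma=A^*\xi$. It therefore minimizes the strictly convex primal functional, and the Fenchel–Young equality gives the value. ∎

The existence of $\xi(\varepsilon)$ for small $\varepsilon$ will also follow from the proof of Theorem 3.3. From now on,

$$H=D^2F^*(-\bar\xi).$$

### 2.2 A hierarchy of saturated constraints

**Definition 2.2** (Depth). Start from $I_0$, $b_0$ and $V_{-1}=\{0\}$. Given $I_k$, $b_k$ and $V_{k-1}$, set

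$$\Lambda_k=\{\lambda\succeq0:\ \operatorname{supp}\lambda\subseteq I_k,\ A\lambda-b_k\in V_{k-1}\},$$

$$S_k=\bigcup_{\lambda\in\Lambda_k}\operatorname{supp}\lambda,\qquad V_k=V_{k-1}+\operatorname{span}\{a_e:e\in S_k\}.$$

If $S_k=I_k$, stop, and call $K=k$ the *depth*. Otherwise set $J_{k+1}=I_k\setminus S_k$ and

$$u_{k+1}=\operatorname{argmin}\Big\{\tfrac12\|u\|_H^2:\ u\in V_k^\perp,\ \langle a_e,u\rangle\le-1\text{ for all }e\in J_{k+1}\Big\},\tag{2.1}$$

$$I_{k+1}=\{e\in J_{k+1}:\langle a_e,u_{k+1}\rangle=-1\},\qquad b_{k+1}=-Hu_{k+1}.$$

By Lemma 2.1, $\Lambda_0$ is the set of optimal plans. Hence $K=0$ means that every saturated edge is charged by some optimal plan, which is strict complementarity.

**Proposition 2.3.** *The construction is well defined and stops with $K\le N+M-1$. Moreover:*

(i) *for $0\le k\le K$, some $\lambda^k\in\Lambda_k$ has support exactly $S_k$, and $b_k\in V_k$;*

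(ii) *the vectors $u_1,\dots,u_K$ are nonzero, and $\langle Hu_j,u_k\rangle=0$ for $j\ne k$.*

*Proof.* Suppose that $\Lambda_k\neq\emptyset$, which holds for $k=0$. Averaging finitely many of its elements gives $\lambda^k$, and (i) follows for this $k$.

Assume $J_{k+1}\ne\emptyset$. If (2.1) were infeasible, Gordan's alternative in the space $V_k^\perp$ would give a nonzero $\zeta\succeq0$, supported in $J_{k+1}$, with $A\zeta\in V_k$. Choose $\zeta'$ supported in $S_k$ with $A\zeta-A\zeta'\in V_{k-1}$. For small $t>0$, the vector $\lambda^k+t(\zeta-\zeta')$ belongs to $\Lambda_k$ and charges an edge outside $S_k$. This is a contradiction.

So $u_{k+1}$ exists, and it is unique and nonzero. The KKT conditions of (2.1) say that $\Lambda_{k+1}\ne\emptyset$. Every $\lambda\in\Lambda_{k+1}$ satisfies

$$\sum_e\lambda_e=-\langle A\lambda,u_{k+1}\rangle=-\langle b_{k+1},u_{k+1}\rangle=\|u_{k+1}\|_H^2>0,$$

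so $S_{k+1}\neq\emptyset$. For $e\in S_{k+1}$ we have $\langle a_e,u_{k+1}\rangle\neq0$, hence $a_e\notin V_k$. Thus $\dim V_{k+1}>\dim V_k$. All these spaces lie in $\sigma^\perp$, so $K\le N+M-1$.

Finally, for $j<k$ we have $Hu_j=-b_j\in V_{k-1}$, while $u_k\perp V_{k-1}$. ∎

**Remark 2.4.** For fixed $F$, the depth is zero for almost every cost matrix. Indeed, $b_0\in V_0$, so $\bar\xi$ minimizes $F^*(-\xi)$ under the equality constraints indexed by $S_0$ alone. If $e\in J_1$, then $c_e=\langle a_e,\bar\xi\rangle$ is a continuous function of the entries of $c$ on $S_0$, and $e\notin S_0$. The costs of positive depth therefore lie in finitely many graphs. They nevertheless include very simple data, such as equal masses on a lattice (Example 5.4).

## 3 Expansion of the trajectories

### 3.1 The scales and the limit system

The natural scales are iterates of the Lambert function. Define positive numbers $w_k=w_k(\varepsilon)$ by

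$$w_0=\frac1\varepsilon,\qquad w_k\exp(w_k)=w_{k-1}\quad(1\le k\le K),\qquad w_{K+1}=1.$$

The solution of $w\exp w=t$ is $\log t-\log\log t+o(1)$ as $t\to\infty$. By induction,

$$w_k=\ell_k-\ell_{k+1}+o(1)\qquad(1\le k\le K).\tag{3.1}$$

In particular, every power of $w_{k+1}$ is $o(w_k)$, for $0\le k\le K$.

The sets of Definition 2.2 are nested:

$$I_0\supseteq J_1\supseteq I_1\supseteq\dots\supseteq J_K\supseteq I_K=S_K.$$

Call an edge *slack* if it belongs to none of the disjoint sets $S_0,\dots,S_K$. A slack edge lies outside $I_0$ or in some $J_k\setminus I_k$. For every edge, set

$$m_e(\varepsilon)=w_0\exp\Big(-\kappa_ew_0+\sum_{j=1}^Kw_j\langle a_e,u_j\rangle\Big).$$

**Lemma 3.1.** *If $e\in S_k$, then $m_e=w_k$. If $e$ is slack, then $m_e\to0$.*

*Proof.* The definition of the scales gives $w_0\exp(-w_1-\dots-w_k)=w_k$. If $e\in S_k$, then $\kappa_e=0$, and $\langle a_e,u_j\rangle$ equals $-1$ for $j\le k$ and $0$ for $j>k$. Hence $m_e=w_k$.

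If $e\notin I_0$, then $\log m_e=-\kappa_ew_0+O(\log w_0)\to-\infty$. If $e\in J_k\setminus I_k$, then $\langle a_e,u_j\rangle=-1$ for $j<k$, and $\langle a_e,u_k\rangle=-1-s$ with $s>0$. Hence $m_e=w_k\exp(-sw_k+O(w_{k+1}))\to0$. ∎

We attach a convex function to each scale:

$$G_k(r)=\sum_{e\in S_k}\exp\langle a_e,r\rangle-\langle b_k,r\rangle\quad(0\le k\le K),\qquad G_{K+1}(r)=\tfrac12\|r\|_H^2.$$

Put $V_{K+1}=\mathbb R^{\mathcal Z}$ and $E_k=V_k\cap V_{k-1}^\perp$, so that $\mathbb R^{\mathcal Z}$ is the orthogonal sum of $E_0,\dots,E_{K+1}$. Let $P_k$ and $\Pi_k$ be the orthogonal projections onto $E_k$ and $V_k$. By Proposition 2.3(i),

$$G_k=G_k\circ\Pi_k\qquad\text{and}\qquad DG_k(r)\in V_k.\tag{3.2}$$

**Lemma 3.2.** *The Hessian of $G_k$ is positive definite on $E_k$. The map*

$$T(r)=\sum_{k=0}^{K+1}P_k\,DG_k(r)$$

*has a unique zero $\bar r$, and $DT(\bar r)$ is invertible.*

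*Proof.* Fix $k\le K$ and $s\in V_{k-1}$. Since $A\lambda^k-b_k\in V_{k-1}$, for $t\in E_k$ we have

$$G_k(s+t)=\sum_{e\in S_k}\Big(\exp\langle a_e,s+t\rangle-\lambda^k_e\langle a_e,t\rangle\Big)-\langle b_k,s\rangle.$$

The map $t\mapsto(\langle a_e,t\rangle)_{e\in S_k}$ is injective on $E_k$, and $\lambda_e^k>0$ on $S_k$. Thus $t\mapsto G_k(s+t)$ is coercive on $E_k$, with a positive definite Hessian. The same is clear for $k=K+1$.

By (3.2), the equations $P_kDG_k(r)=0$ therefore determine $P_0r,P_1r,\dots,P_{K+1}r$ uniquely, one after the other. The differential of $T$ is block triangular, with positive definite diagonal blocks. ∎

Equivalently, $\bar r$ is characterized by

$$DG_k(\bar r)\in V_{k-1}\qquad(0\le k\le K+1).\tag{3.3}$$

### 3.2 Dual trajectory

**Theorem 3.3.** *Under* (H$_0$)–(H$_5$),

$$\xi(\varepsilon)=\bar\xi+\varepsilon\sum_{k=1}^Kw_ku_k+\varepsilon r(\varepsilon),\qquad r(\varepsilon)\to\bar r.\tag{3.4}$$

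*If $F^*$ is real-analytic near $-\bar\xi$, then for small $\varepsilon$ the vector $r(\varepsilon)$ is the sum of a convergent power series in the finitely many quantities*

$$\frac{w_j}{w_k}\ \ (0\le k<j\le K+1),\qquad\varepsilon w_jw_k\ \ (1\le j,k\le K+1),\qquad m_e\ \ (e\text{ slack}).\tag{3.5}$$

Together with (3.1) and Proposition 2.3(ii), this gives the dual part of Theorem A. The last assertion covers both divergences of Section 2.1. It shows that no further Lambert iterate is needed at any higher order.

*Proof.* Write $\xi=\bar\xi+\varepsilon d$ with $d=\sum_{k=1}^Kw_ku_k+r$, and take $r$ as the unknown. By (H$_5$),

$$DF^*(-\bar\xi-v)=b_0-Hv+R(v),\qquad\|R(v)\|=O(\|v\|^{1+\alpha}).$$

Moreover, $\exp((\langle a_e,\xi\rangle-c_e)/\varepsilon)=\varepsilon m_e\exp\langle a_e,r\rangle$. Using Lemma 3.1 and $Hu_k=-b_k$, we obtain the exact identity

$$\frac1\varepsilon D\mathscr K_\varepsilon(\xi)=\sum_{k=0}^{K+1}w_k\,DG_k(r)+\eta_\varepsilon(r),\tag{3.6}$$

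where

$$\eta_\varepsilon(r)=\sum_{e\text{ slack}}m_e\exp\langle a_e,r\rangle\,a_e-\frac{R(\varepsilon d)}\varepsilon.$$

For bounded $r$ we have $\|d\|=O(\ell_1)$, so the last term is $O(\varepsilon^\alpha\ell_1^{1+\alpha})$. Hence $\eta_\varepsilon\to0$ locally uniformly.

Apply the invertible operator $\sum_{k=0}^{K+1}w_k^{-1}P_k$ to (3.6). By (3.2), $P_kDG_j=0$ for $j<k$. Thus $\xi$ is a critical point of $\mathscr K_\varepsilon$ if and only if $r$ is a zero of

$$T_\varepsilon(r)=T(r)+\sum_{0\le k<j\le K+1}\frac{w_j}{w_k}P_kDG_j(r)+\sum_{k=0}^{K+1}\frac1{w_k}P_k\eta_\varepsilon(r).\tag{3.7}$$

These continuous maps converge to $T$ locally uniformly.

For every sufficiently small $\delta>0$, the map $r\mapsto r-DT(\bar r)^{-1}T(r)$ sends the closed ball $\overline B(\bar r,\delta)$ into $\overline B(\bar r,\delta/2)$. So, for small $\varepsilon$, the map $r\mapsto r-DT(\bar r)^{-1}T_\varepsilon(r)$ sends $\overline B(\bar r,\delta)$ into itself. By Brouwer's theorem, $T_\varepsilon$ vanishes at a point of this ball. By Lemma 2.1(iii), this point is its only zero $r(\varepsilon)$. Since $\delta$ is arbitrarily small, (3.4) follows.

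If $F^*$ is analytic, Taylor's formula gives $R(v)=\Theta(v)[v,v]$, where $\Theta$ is analytic with values in bilinear maps. Writing temporarily $u_{K+1}=r$, we have

$$\varepsilon d=\sum_{k=1}^{K+1}(\varepsilon w_kw_{K+1})u_k,\qquad\frac{R(\varepsilon d)}\varepsilon=\sum_{j,k=1}^{K+1}\varepsilon w_jw_k\,\Theta(\varepsilon d)[u_j,u_k].$$

Consequently $T_\varepsilon(r)=\mathcal T(r,t(\varepsilon))$, where $t(\varepsilon)\to0$ is the list (3.5), the map $\mathcal T$ is analytic near $(\bar r,0)$, and $\mathcal T(\cdot,0)=T$. The analytic implicit function theorem gives the last assertion. ∎

**Remark 3.4.** The proof of (3.4) allows two changes.

1. The entropy may be taken relative to fixed positive weights, such as $\mu\otimes\nu$. These weights multiply the exponentials in $G_k$. They affect $\bar r$, but neither $K$ nor the $u_k$.
2. The cost in the regularized problem may be replaced by $c+o(\varepsilon)$. Each exponential is then multiplied by $1+o(1)$, and still $T_\varepsilon\to T$. Thus (3.4) also describes costs close to $c$, as long as $\varepsilon$ is much larger than their distance to $c$.

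### 3.3 Primal trajectory

To expand the plan, we need a rate for each block of $\rho=r(\varepsilon)-\bar r$.

**Lemma 3.5.** *For $0\le k\le K$, we have $\|\Pi_k\rho\|=O(w_{k+1}/w_k)$. In particular,*

$$w_k\|\Pi_{k-1}\rho\|\to0\qquad\text{and}\qquad w_k\|\Pi_k\rho\|^2\to0.\tag{3.8}$$

*Proof.* By (3.7), $P_kDG_k(r(\varepsilon))=O(w_{k+1}/w_k)$. We also know that $P_kDG_k(\bar r)=0$ and $\rho\to0$. By (3.2), a Taylor expansion gives

$$P_kD^2G_k(\bar r)P_k\rho=O(w_{k+1}/w_k)+O(\|\Pi_{k-1}\rho\|)+o(\|P_k\rho\|).$$

The operator on the left is invertible on $E_k$. Since $\Pi_{-1}=0$ and $w_k/w_{k-1}=o(1/w_k)$, the bound follows by induction. Then (3.8) follows from $w_{j+1}^2=o(w_j)$. ∎

Set $\bar\lambda_e=\exp\langle a_e,\bar r\rangle$. Let $\bar\gamma$ be equal to $\bar\lambda$ on $S_0$ and to $0$ elsewhere. By (3.3), $A\bar\gamma=b_0$, so $\bar\gamma$ is optimal. All optimal plans have these marginals and are supported in $S_0$, where $\log\bar\gamma=A^*\bar r$. Hence $\bar\gamma$ is the optimal plan of minimal entropy.

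**Theorem 3.6.** *Under* (H$_0$)–(H$_5$)*, the following hold.*

(i) *For every edge $e$,*
$$\gamma_e(\varepsilon)\sim\bar\lambda_e\exp(-\kappa_e/\varepsilon)\prod_{k=1}^K\Big(\frac{\ell_{k-1}}{\ell_k}\Big)^{\langle a_e,u_k\rangle}.$$
*In particular, $\gamma_e(\varepsilon)\sim\bar\lambda_e\,\varepsilon\ell_k$ for $e\in S_k$, and $\gamma_e(\varepsilon)=o(\varepsilon)$ for slack $e$.*

(ii) *There are $g_1,\dots,g_{K+1}\in\mathbb R^{\mathcal X\times\mathcal Y}$, with $Ag_k=-Hu_k$ for $1\le k\le K$, such that*
$$\gamma(\varepsilon)=\bar\gamma+\varepsilon\sum_{k=1}^Kw_kg_k+\varepsilon g_{K+1}+o(\varepsilon).$$

(iii) *The optimal value satisfies*
$$\operatorname{val}(\varepsilon)=\operatorname{val}(0)+\varepsilon\operatorname{Ent}(\bar\gamma)-\varepsilon^2\Big[\sum_{k=1}^K\Big(\tfrac12\|u_k\|_H^2w_k^2+G_k(\bar r)w_k\Big)+\tfrac12\|\bar r\|_H^2\Big]+o(\varepsilon^2).$$

*Proof.* (i) We have $\gamma_e(\varepsilon)=\varepsilon m_e\exp\langle a_e,r(\varepsilon)\rangle$. It remains to use $\exp w_k=w_{k-1}/w_k\sim\ell_{k-1}/\ell_k$ and Lemma 3.1.

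(ii) For $0\le k\le K$, set $y_k=w_kP_k\rho\in E_k$. If $e\in S_k$, then $a_e\in V_k$, and (3.8) gives

$$\frac{\gamma_e(\varepsilon)}\varepsilon=w_k\bar\lambda_e\exp\langle a_e,\Pi_k\rho\rangle=\bar\lambda_e\big(w_k+\langle a_e,y_k\rangle\big)+o(1).\tag{3.9}$$

Insert this in (3.6), whose left-hand side vanishes at $\xi(\varepsilon)$. Since $DG_0(\bar r)=0$, we obtain

$$\sum_{k=0}^KD^2G_k(\bar r)\,y_k=-\sum_{k=1}^{K+1}w_k\,DG_k(\bar r)+o(1).$$

The left-hand side is an injective linear function of $(y_0,\dots,y_K)\in E_0\times\dots\times E_K$. Indeed, if $k$ is the largest index with $y_k\ne0$, then by (3.2) its scalar product with $y_k$ is $\langle D^2G_k(\bar r)y_k,y_k\rangle>0$.

Applying a fixed left inverse, we find that each $y_k$ is a linear combination of $w_1,\dots,w_{K+1}$ with constant vector coefficients, up to $o(1)$. The expansion follows from (3.9) and from (i) for the slack edges. To identify $Ag_k$, compare coefficients in

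$$A\gamma(\varepsilon)=DF^*(-\xi(\varepsilon))=b_0-\varepsilon Hd(\varepsilon)+o(\varepsilon).$$

(iii) With $d=d(\varepsilon)$, hypothesis (H$_5$) gives

$$F^*(-\xi(\varepsilon))=F^*(-\bar\xi)-\varepsilon\langle b_0,d\rangle+\tfrac12\varepsilon^2\|d\|_H^2+o(\varepsilon^2).$$

We have $\langle b_0,u_k\rangle=0$, and the $u_k$ are $H$-orthogonal. Lemmas 2.1 and 3.1 therefore yield

$$\frac{\operatorname{val}(0)-\operatorname{val}(\varepsilon)}{\varepsilon^2}=\sum_{k=1}^K\tfrac12\|u_k\|_H^2w_k^2+\sum_{k=0}^{K+1}w_kG_k(r(\varepsilon))+o(1).$$

By (3.2) and (3.3), $G_k(r(\varepsilon))-G_k(\bar r)=O(\|\Pi_{k-1}\rho\|+\|\Pi_k\rho\|^2)$. By (3.8), and by $\rho\to0$ for $k=K+1$, we may replace $r(\varepsilon)$ by $\bar r$. Finally, $A\bar\gamma=b_0$ gives $G_0(\bar r)=-\operatorname{Ent}(\bar\gamma)$. ∎

Under (H$_5$), the primal bound of [NPT25, Theorem 4.6] thus holds at every depth. The dual bound of [NPT25, Theorem 4.5] holds if and only if $K=0$.

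Richardson extrapolation is usually justified by an expansion in powers of $\varepsilon$ [Chi+20, Bac21]. Here a three-point rule removes all the logarithms, without knowledge of $K$.

**Corollary 3.7.** *At every depth, $4\xi(\varepsilon)-4\xi(2\varepsilon)+\xi(4\varepsilon)=\bar\xi+o(\varepsilon)$. The same holds for $\gamma$.*

*Proof.* The error equals $4\varepsilon\,[d(\varepsilon)-2d(2\varepsilon)+d(4\varepsilon)]$. This second difference annihilates constants and $\ell_1$. For $k\ge2$, we have $\ell_k(2\varepsilon)-\ell_k(\varepsilon)\to0$. The argument for $\gamma$ is identical. ∎

## 4 Bounds on the depth

For any set $S$ of edges, a vector $u$ is orthogonal to all $a_e$, $e\in S$, if and only if $(\sigma_zu_z)_z$ is constant on the connected components of the graph $(\mathcal Z,S)$. Isolated vertices count as components. It follows that

$$b\in\operatorname{span}\{a_e:e\in S\}\iff\sum_{z\in C}\sigma_zb_z=0\ \text{ for every component }C\text{ of }(\mathcal Z,S).\tag{4.1}$$

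A *$k$-cluster* is a component of $(\mathcal Z,S_0\cup\dots\cup S_k)$. For $1\le k\le K$, define the *height* $f_k(z)=-\sigma_zu_k(z)$, so that

$$\langle a_{(x,y)},u_k\rangle=f_k(y)-f_k(x).$$

**Lemma 4.1.** *Suppose that $H$ is diagonal, with entries $h_z>0$, and let $1\le k\le K$. Then:*

(i) *$f_k$ is constant on each $(k-1)$-cluster;*

(ii) *$f_k(x)-f_k(y)\ge1$ for $(x,y)\in J_k$, with equality on $I_k$;*

(iii) *$\sum_{z\in C}h_zf_k(z)=0$ for each $k$-cluster $C$.*

*Proof.* Items (i) and (ii) restate the constraints in (2.1). Item (iii) is (4.1) applied to $b_k=-Hu_k\in V_k$. ∎

Call a family of edges of $J_k$ *$k$-separated* if their endpoints, two for each edge, lie in pairwise distinct $(k-1)$-clusters. Let $\beta_k$ be the largest size of such a family. By (i) and (ii), any single edge of $J_k$ is $k$-separated.

**Lemma 4.2** (Doubling). *If $H$ is diagonal, then $\beta_k\ge2\beta_{k+1}$ for $1\le k<K$.*

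*Proof.* Take a $(k+1)$-separated family, and let $(x,y)$ be one of its edges. Let $C\ni x$ and $C'\ni y$ be the two $k$-clusters that it joins. The sets $C\cup C'$ attached to different edges of the family are disjoint unions of $(k-1)$-clusters. It therefore suffices to find a $k$-separated pair of edges with endpoints in $C\cup C'$.

If each of $C$ and $C'$ contains an edge of $S_k$, these two edges form such a pair.

Suppose that $C'$ contains no edge of $S_k$. Then $C'$ is a $(k-1)$-cluster, and Lemma 4.1(i) and (iii) give $f_k=0$ on $C'$. Since $(x,y)\in J_{k+1}\subseteq I_k$, we get $f_k(x)=1$. By (iii), $f_k$ is negative at some vertex of $C$.

Join $x$ to this vertex by a path with edges in $S_0\cup\dots\cup S_k$. Along the path, $f_k$ changes by $\pm1$ across edges of $S_k$ and does not change across the others. So the path contains an edge $e'\in S_k$ whose endpoints have heights $0$ and $-1$. The edges $(x,y)$ and $e'$ have three endpoints in $C$, with distinct heights $1,0,-1$, and a fourth endpoint in $C'$. By (i), they form a $k$-separated pair.

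If $C$ contains no edge of $S_k$, exchange the roles of $x$ and $y$ and replace $f_k$ by $-f_k$. ∎

**Theorem 4.3.** *Assume* (H$_0$)–(H$_5$)*, and recall that $n=\min(N,M)$.*

(i) *We always have $K\le N+M-1$.*

(ii) *If $H$ is diagonal, as it is for a Csiszár divergence, then $K\le\lfloor\log_2n\rfloor+1$.*

(iii) *If moreover $b_0\succ0$, as is the case for the Kullback–Leibler divergence, then $K\le\lfloor\log_2n\rfloor$.*

*For all $N$ and $M$, equality is attained in* (i) *by a kernel penalization, in* (ii) *by the quadratic divergence, and in* (iii) *by the Kullback–Leibler divergence. In the last two cases the cost can be the squared Euclidean distance in $\mathbb R^2$, with unit masses if $N=M$ is a power of two.*

*Proof.* Item (i) is part of Proposition 2.3. Let $H$ be diagonal and $K\ge1$. Since $\beta_K\ge1$, Lemma 4.2 gives $\beta_1\ge2^{K-1}$. A separated family is a matching, so $\beta_1\le n$. This proves (ii).

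If $b_0\succ0$, every vertex lies on an edge of $S_0$. Each $0$-cluster then meets both $\mathcal X$ and $\mathcal Y$, so there are at most $n$ of them. Hence $2^K\le2\beta_1\le n$, which proves (iii).

The equality cases are Propositions 5.3, 5.6 and 5.7 below. ∎

## 5 Extremal examples

We use two lemmas. The first certifies a proposed hierarchy. The second realizes any tree as the set of closest pairs between two planar point clouds.

**Lemma 5.1.** *Suppose that $I_0$ is a tree, partitioned into $S'_0,\dots,S'_L$ with $S'_1,\dots,S'_L$ nonempty. Let $u'_1,\dots,u'_L\in\mathbb R^{\mathcal Z}$, and set $b'_0=b_0$ and $b'_k=-Hu'_k$. Assume that:*

(a) *for $e\in S'_j$, the product $\langle a_e,u'_k\rangle$ equals $-1$ if $j\ge k$ and $0$ if $j<k$;*

(b) *for $0\le k\le L$, there are $\lambda_e>0$ such that $b'_k-\sum_{e\in S'_k}\lambda_ea_e$ lies in the span of the $a_e$ with $e\in S'_0\cup\dots\cup S'_{k-1}$.*

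*Then $K=L$, $S_k=S'_k$ and $u_k=u'_k$. Moreover, $\bar\lambda_e=\lambda_e$ on $I_0$.*

*Proof.* Suppose that $S_j=S'_j$ for $j<k$, that $I_k=\bigcup_{j\ge k}S'_j$ and that $b_k=b'_k$. This holds for $k=0$. The vectors $a_e$ of a tree are linearly independent, so $\Lambda_k$ consists of the single point given by (b). Hence $S_k=S'_k$, and $\bar\lambda=\lambda$ on $S_k$ by (3.3).

If $k=L$, the construction stops. If $k<L$, then (a) and (b) are the KKT conditions of (2.1) at $u'_{k+1}$, with all constraints saturated. The induction hypothesis then holds for $k+1$. ∎

**Lemma 5.2.** *The vertices of a finite tree with bipartition $\mathcal X\sqcup\mathcal Y$ can be placed at distinct points of $\mathbb R^2$ so that $\|x-y\|\ge1$ for all $(x,y)\in\mathcal X\times\mathcal Y$, with equality exactly on the edges of the tree.*

*Proof.* Root the tree. We prove by induction on the number of generations that, for any $\delta>0$, we can also require the root to be at $0$ and each vertex of generation $l$ to be within $\delta$ of $(l,0)$. This is trivial for a single vertex.

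Put the children of the root at distinct unit vectors $v_i$, so close to $(1,0)$ that $\|lv_i-(l,0)\|<\delta/2$ for all generations $l$. Draw the subtree of the $i$-th child with tolerance $\delta'<\delta/2$, rotate it by the angle of $v_i$, and translate it by $v_i$. Its vertices of generation $l$ in the whole tree are then within $\delta'$ of $lv_i$.

For $i\ne j$ and $l,l'\ge1$, we have $\|lv_i-l'v_j\|>|l-l'|$. So, for small $\delta'$, vertices of different subtrees are distinct, and they are more than $1$ apart if their generations differ. Vertices of generation at least $2$ are also at distance more than $1$ from the root. ∎

### 5.1 Kullback–Leibler divergence

The extremal configurations are binomial trees. Fix $L\ge0$ and let $\mathcal Z=\{0,1\}^{L+1}$, with elements $z=(z_0,\dots,z_L)$. Let $\mathcal X$ and $\mathcal Y$ be the words of even and odd sum, so that $\sigma_z=(-1)^{z_0+\dots+z_L}$.

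For $0\le j\le L$, an *edge of level $j$* joins two words that differ only in $z_j$ and satisfy $z_0=\dots=z_{j-1}=0$. By induction on $k$, the edges of level less than $k$ form a forest whose components are the subcubes obtained by fixing $z_k,\dots,z_L$. In particular, all the edges together form a tree.

For $0\le k\le L$, set

$$\theta_k(z)=-\tfrac12(-1)^{z_0+\dots+z_{k-1}},$$

so that $\theta_0\equiv-\frac12$. For an edge $e$ of level $j$, we have

$$\langle a_e,\theta_k\rangle=-1\ \text{ if }j\ge k,\qquad\langle a_e,\theta_k\rangle=0\ \text{ if }j<k.\tag{5.1}$$

We also have

$$-\theta_k-2^{k-1}\sum_{e\text{ of level }k}a_e\ \in\ \operatorname{span}\{a_e:e\text{ of level less than }k\}.\tag{5.2}$$

To check this, let $C$ be a subcube with $z_k,\dots,z_L$ fixed, and put $s=(-1)^{z_k+\dots+z_L}$. Then $-\sum_{z\in C}\sigma_z\theta_k(z)=2^{k-1}s$. Exactly one edge of level $k$ meets $C$, and it does so at a single vertex, where $\sigma=s$. Now (5.2) follows from (4.1).

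**Proposition 5.3.** *For all $N$ and $M$, there are measures on $\mathbb R^2$ with $N$ and $M$ atoms for which the Kullback–Leibler problem with cost $\|x-y\|^2$ has depth $L=\lfloor\log_2n\rfloor$.*

*Proof.* First let $N=M=2^L$. Draw the binomial tree as in Lemma 5.2 and take unit masses. The vector $\xi\equiv\frac12$ is feasible, and it saturates exactly the edges of the tree. Put $h=\exp(-\frac12)$. The edges of level $0$ form a perfect matching, so

$$DF^*(-\xi)=h\sum_{e\text{ of level }0}a_e.$$

Hence $\bar\xi\equiv\frac12$ and $H=h\,\mathrm{Id}$. By (5.1) and (5.2), Lemma 5.1 applies, with $S'_k$ the edges of level $k$ and $u'_k=\theta_k$. The multipliers are $h$ at level $0$ and $2^{k-1}h$ at level $k\ge1$. Thus $K=L$.

For general $N,M$ and $L\ge1$, note that the words with $z_0=1$ are leaves and occur on both sides. Replace one such leaf in $\mathcal X$ by $N-2^L+1$ leaves attached to the same neighbor and sharing its mass equally. Do likewise in $\mathcal Y$ with $M-2^L+1$ leaves, and draw the new tree by Lemma 5.2. If $L=0$, then $n=1$, both vertices are leaves, and at most one of them has to be split.

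Give the copies the same values of $\bar\xi$ and $\theta_k$ as the original leaf. Now $b_0=hq$ and $H=h\operatorname{diag}(q)$. The multiplier of a split edge is shared equally among its copies, and the sums (4.1) for $k\ge1$ do not change. So Lemma 5.1 still applies. ∎

**Example 5.4.** Let $N=M=2^L$ with $L\ge1$. By (3.3), $\bar r$ is determined by $\exp\langle a_e,\bar r\rangle=\lambda_e$ on the tree and by $\langle\bar r,\sigma\rangle=0$. By (5.1), the solution is $\bar r=-\frac14-(\log2)\sum_{k=2}^L\theta_k$. Therefore

$$\xi_z(\varepsilon)=\frac12-\frac\varepsilon4-\frac\varepsilon2\Big[(-1)^{z_0}(\ell_1-\ell_2)+\sum_{k=2}^L(-1)^{z_0+\dots+z_{k-1}}(\ell_k-\ell_{k+1}-\log2)\Big]+o(\varepsilon).$$

An edge of level $k\ge1$ carries a mass equivalent to $2^{k-1}h\,\varepsilon\ell_k$. For $L=1$ the tree is a path with four vertices, realized on the line by $\mathcal X=\{1,3\}$ and $\mathcal Y=\{0,2\}$. This is the example of the introduction.

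Depth of order $\log n$ occurs already in dimension one.

**Proposition 5.5.** *Let $\mathcal X=\{x_i\}$ and $\mathcal Y=\{y_i\}$ be two copies of $\{0,\dots,3^L-1\}$, with $c(x_i,y_j)=(i-j)^2$. Let $s_i=(-1)^i$ and $h_i=2^{t_i}$, where $t_i$ is the number of ternary digits of $i$ equal to $1$. For the masses*

$$\mu_i=h_i\exp(s_i/2),\qquad\nu_i=h_i\exp(-s_i/2),$$

*the Kullback–Leibler problem has depth $L$.*

*Proof.* Set $\xi_{x_i}=s_i/2$ and $\xi_{y_i}=-s_i/2$. This vector is feasible. It saturates $(x_i,y_j)$ exactly when $i=j$, or when $i$ is even and $|i-j|=1$. These edges form a tree. Since $DF^*(-\xi)=\sum_ih_ia_{(x_i,y_i)}$, we have $\bar\xi=\xi$, and $H$ is diagonal with entry $h_i$ at both $x_i$ and $y_i$.

Let $S'_0$ consist of the edges $(x_i,y_i)$. Put the saturated edge between the indices $i-1$ and $i$ in $S'_k$ if $3^{k-1}$ is the largest power of $3$ dividing $i$. Define $u'_k(z)=-\sigma_zf_k(z)$, where

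$$f_k(x_i)=f_k(y_i)=\tfrac12(-1)^{\lfloor i/3^{k-1}\rfloor}.$$

If $3^{k-1}$ does not divide $i$, then $f_k$ takes the same value at the indices $i-1$ and $i$. If it does, these values are $s_{i-1}/2$ and $s_i/2$. This proves condition (a) of Lemma 5.1.

Condition (b) has been checked for $k=0$. For $k\ge1$, the components of $S'_0\cup\dots\cup S'_{k-1}$ are the consecutive blocks of $3^{k-1}$ indices. The edges of $S'_k$ join them in triples. In a triple, the sums of the diagonal entries of $H$ over the blocks are $\omega,2\omega,\omega$ for some $\omega>0$, and the heights $\pm\frac12$ alternate. Each of the two joining edges has its $\mathcal X$-end at height $\frac12$ and its $\mathcal Y$-end at height $-\frac12$. By (4.1), giving both edges the multiplier $\omega/2$ yields (b). ∎

We do not claim that $3^L$ is the least possible number of atoms on the line.

### 5.2 Quadratic penalizations

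In the next two examples the unregularized optimal plan is zero, so that all saturated edges are available for the levels $k\ge1$.

**Proposition 5.6.** *For all $N$ and $M$, there are measures on $\mathbb R^2$ with $N$ and $M$ atoms for which the problem with the quadratic divergence and cost $\|x-y\|^2$ has depth $\lfloor\log_2n\rfloor+1$.*

*Proof.* Take the measures of Proposition 5.3 and dilate the plane by $\sqrt2$. The vector $\xi\equiv1$ is feasible, saturates exactly the tree, and satisfies $DF^*(-\xi)=0$. Hence $\bar\xi\equiv1$, $b_0=0$ and $H=\operatorname{diag}(q)$.

Take $S'_0=\emptyset$. For $0\le k\le L$, let $S'_{k+1}$ be the edges of level $k$ and let $u'_{k+1}=\theta_k$. The hypotheses of Lemma 5.1 follow from (5.1) and (5.2), with split leaves treated as before. Thus $K=L+1$. ∎

Finally, enumerate $\mathcal X=\{x_1,\dots,x_N\}$ and $\mathcal Y=\{y_1,\dots,y_M\}$. Let $B$ be the invertible operator of tail sums,

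$$(Bp)_{x_i}=\sum_{i'\ge i}p_{x_{i'}},\qquad(Bp)_{y_j}=\sum_{j'\ge j}p_{y_{j'}}.$$

The function $F(p)=\frac12\|B(p-q)\|^2$ penalizes each marginal by a squared kernel norm, with kernel $\min(i,i')$. It satisfies (H$_0$)–(H$_5$).

**Proposition 5.7.** *For this penalization and any $q\succ0$, there is a nonnegative cost for which the depth is $N+M-1$.*

*Proof.* With $Q=B^*B$, we have $F^*(\xi)=\langle q,\xi\rangle+\frac12\langle Q^{-1}\xi,\xi\rangle$. Consider the tree with edges

$$e_i=(x_i,y_1)\quad(1\le i\le N),\qquad e_{N+j-1}=(x_N,y_j)\quad(2\le j\le M).$$

Set $c_e=\langle a_e,Qq\rangle$ on this tree and $c_e=\langle a_e,Qq\rangle+1$ elsewhere. Then $c\succeq0$, $\bar\xi=Qq$, $b_0=0$, $H=Q^{-1}$, and $I_0$ is the tree.

Let $t_k=B(a_{e_k}-a_{e_{k-1}})$, with $a_{e_0}=0$. These vectors are, in order,

$$\mathbf 1_{x_1}+\mathbf 1_{y_1},\quad\mathbf 1_{x_2},\dots,\mathbf 1_{x_N},\quad\mathbf 1_{y_2},\dots,\mathbf 1_{y_M},$$

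so they are nonzero and orthogonal. Take $S'_0=\emptyset$, $S'_k=\{e_k\}$ and $u'_k=-B^*t_k/\|t_k\|^2$. Then

$$\langle a_{e_j},u'_k\rangle=-\frac{\langle t_1+\dots+t_j,t_k\rangle}{\|t_k\|^2},\qquad-Hu'_k=\frac{a_{e_k}-a_{e_{k-1}}}{\|t_k\|^2}.$$

These identities give (a) and (b) of Lemma 5.1, so $K=N+M-1$. ∎
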